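# An isoperimetric inequality for the hole probability of free fermions in $d$ dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability $P$ that a region of a free Fermi gas contains no particle is known for large balls. We ask which measurable set $\Omega$ of given volume is least likely to be empty. In $d=1$ we prove that an interval is, for every length and every temperature. For the ground state in any dimension we prove $P\ge\exp[-\rho|\Omega|-\kappa_d(k_FR)^{d+1}]$, where $\rho$ is the density, $k_F$ is the Fermi momentum and $R$ is the radius of the ball of volume $|\Omega|$. The constant $\kappa_d$ is explicit and optimal. For the ground state in $d\ge2$ and large $z=k_FR$, the ball minimizes $\log P$ up to a relative error $O(z^{-2}\log z)$, and any set that does as well is close to a ball. The ball stays optimal to leading order while $R$ is much smaller than the thermal length. When the two lengths are comparable we obtain, in $d=2$, a bound at fixed perimeter instead of fixed area: the decay rate never exceeds the scaling function recently found for the disc, on either side of its transition.

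---

The ideal Fermi gas is the simplest system in which quantum statistics alone makes a random arrangement of particles rigid. The positions form a determinantal point process with kernel

$$K(x,x')=\int\frac{d^dk}{(2\pi)^d}\,n(k)\,e^{ik\cdot(x-x')},\tag{1}$$

where $n$ is the momentum distribution. At temperature $T=1/\beta$ it is the Fermi factor $\sigma(k)=1/(e^{\beta(k^2/2-\tilde\mu)}+1)$, in units $m=\hbar=k_B=1$. We define $k_F$ by $\rho=V_dk_F^d/(2\pi)^d$, with $V_d$ the volume of the unit ball. For $d=1$ and $T=0$ this is the sine process of random matrix theory.

A direct measure of the rigidity is the probability that the number ${\cal N}_\Omega$ of fermions in a set $\Omega$ vanishes,

$$P(\Omega,T)={\rm Det}(1-\Pi_\Omega K\Pi_\Omega),$$

where $\Pi_\Omega$ projects on $\Omega$. For independent particles it would be $e^{-\rho|\Omega|}$, whatever the shape. For a ball $B_R$ in the ground state it is much smaller [2,3]:

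$$\log P(B_R,0)\simeq-\kappa_dz^{d+1},\qquad z=k_FR,\qquad\kappa_d=\frac{2}{(d+1)^2\,d!}.\tag{2}$$

Del Vecchio Del Vecchio, Le Doussal and Schehr [1] extended this to low temperature by a Coulomb gas method. They found that $\kappa_d$ is replaced by a function $\Phi_d(u)$ of $u=2TR/k_F$, which is singular when $R$ equals the thermal length $\xi_T=k_F/(\pi T)$. For $d=1$ this is a theorem of Xu [4]. These calculations use spherical symmetry, and Ref. [1] ends by asking about other shapes and about the universality of the result.

Here we show that the ball controls every other shape through an inequality. The set $\Omega$ need not be convex or connected, and it may have structure below the interparticle distance. In (i) and (ii), $R$ is defined by $|B_R|=|\Omega|$, and $z=k_FR$. Our results are the following.

(i) *One dimension, any temperature.*

**Theorem 1.** *Let $d=1$ and let $n:\mathbb R\to[0,1]$ be integrable and unimodal (nondecreasing, then nonincreasing). Let $\Omega$ be measurable with finite measure, and let $I$ be an interval of the same length. Then*

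$$\langle e^{-s{\cal N}_\Omega}\rangle\ge\langle e^{-s{\cal N}_I}\rangle\qquad\text{for all }s\in[0,\infty].\tag{3}$$

*In particular $P(\Omega,T)\ge P(I,T)$ for every $T\ge0$.*

No limit is involved. Thus $\Phi_1(u)$, with its third order transition, is the largest decay rate among all sets of a given length. Expanding (3) at $s=0$ shows that the interval also has the smallest number variance.

(ii) *Any dimension, ground state.* We measure the distance of $\Omega$ from a ball by the asymmetry $\alpha(\Omega)=\inf_x|\Omega\,\triangle\,(B_R+x)|/|\Omega|$.

**Theorem 2.** *For every $d\ge1$ and every measurable $\Omega\subset\mathbb R^d$ with $0<|\Omega|<\infty$,*

$$P(\Omega,0)\ge\exp\big[-\rho|\Omega|-\kappa_dz^{d+1}\big].\tag{4}$$

*For $d\ge2$ there are $c,C>0$, depending only on $d$, such that for $z\ge2$*

$$\log\frac{P(\Omega,0)}{P(B_R,0)}\ge c\,\alpha(\Omega)^2z^{d+1}-Cz^{d-1}\log z,\tag{5}$$

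*and $|\log P(B_R,0)+\kappa_dz^{d+1}|\le Cz^{d-1}\log z$.*

The right side of (4) is the product of the Poisson law and the asymptotic law (2). Small balls show that the first term cannot be improved, and large balls show the same for the second. By (5), the strict inequality $P(\Omega,0)>P(B_R,0)$ holds as soon as $\alpha(\Omega)$ exceeds a constant times $\sqrt{\log z}/z$. A set that competes with the ball can therefore differ from it only by the volume of a shell $O(\sqrt{\log z})$ interparticle distances thick.

The End Matter gives two consequences. For a spherical hole, the Fermi sphere is asymptotically extremal among all momentum distributions of the same density. Also, the ball remains optimal to leading order when $k_F^{-1}\ll R\ll\xi_T$.

(iii) *Two dimensions, across the transition.* Let ${\cal D}_R$ be the class of finite unions of planar regions bounded by rectifiable Jordan curves of total length at most $2\pi R$.

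**Theorem 3.** *Let $d=2$, and let $z=k_FR\to\infty$ with $u=2TR/k_F>0$ fixed. Then*

$$\limsup_{z\to\infty}\ \sup_{\Omega\in{\cal D}_R}\frac{-\log P(\Omega,T)}{z^3}\le\frac13\int_0^1(1-v)^2\Big(1-\frac{\pi^2u^2v^2}{4}\Big)_+^{3/2}dv.\tag{6}$$

The integral is elementary. For $u>2/\pi$ it equals $\frac1{8u}-\frac{8}{15\pi^2u^2}+\frac1{12\pi^2u^3}$, and on both branches it is the function $\Phi_2(u)$ of Ref. [1]. That the disc attains (6) is the Coulomb gas result of [1], which we do not prove here.

We now outline the derivation. Complete proofs are in the Supplementary Material. The classical way to prove such inequalities is to expand $\log P$ in traces and rearrange each trace [5]. This needs a positive, radially decreasing kernel, whereas (1) oscillates. Donoho and Stark [6] used rearrangement for the largest eigenvalue of the sine kernel, but their argument requires a small set. The Faber–Krahn theorem of Nicola and Tilli [7] concerns the largest eigenvalue in the lowest Landau level. We use two other ideas.

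The first is one-dimensional. Put the gas on a ring. Every measurable subset of the ring is the preimage of an arc under a measure preserving inner function $J$, a construction that goes back to Stein and Weiss [8]. Averaging a wave function over the fibres of $J$, which is Aleksandrov's operator [9], moves its weight towards lower momenta. This is a dual form of Rogosinski's subordination inequality [10]. We combine it with a deformation that fills the momentum distribution level by level, and obtain Theorem 1.

The second idea reduces $d$ dimensions to one. A ball is a limit of sums of segments, so the Fermi sea can be grown by adding short segments in random directions. The matrix form of Szegő's prediction inequality [11] bounds the effect of each segment by hole probabilities on hyperplanes. Iterating down to lines and applying Theorem 1 on each line gives

$$-\log P(\Omega,0)\le a_d\int_0^{k_F}dq\,(k_F-q)^{d-2}\int d\Lambda\;f\Big(\frac{q\,|\Omega\cap\Lambda|}{2}\Big),\qquad a_d=\frac{d(d-1)V_d}{2(2\pi)^{d-1}}.\tag{7}$$

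Here $e^{-f(k_FR)}$ is the ground state hole probability of $[-R,R]$ in $d=1$. The measure $d\Lambda$ on lines is the uniform probability on directions times Lebesgue measure on transverse positions. The reduction was suggested by the hypersurface recursion of Rumely and of Berman and Boucksom for the asymptotics of Gram determinants [12]. It is one-sided, but it holds at finite size and for arbitrary sets.

Since $f(x)\simeq x^2/2$, the leading term of (7) is proportional to $\iint_{\Omega\times\Omega}|x-y|^{1-d}\,dx\,dy$. This kernel is positive and decreasing, so Riesz's inequality applies. For a ball the leading term is exactly $\kappa_dz^{d+1}$, so nothing is lost at this order. Theorem 3 uses the same slicing with position and momentum exchanged.

Two questions remain. We have not proved $P(\Omega,0)\ge P(B_R,0)$ without an error term when $d\ge2$. Nor have we settled the problem at fixed volume and fixed $u>0$ in $d\ge2$, where we expect $\Phi_d(u)$ to be the maximal rate. It would also be interesting to know whether Theorem 1 survives repulsive interactions.

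## End Matter

### Other momentum distributions

**Corollary 1.** *Let $n:\mathbb R^d\to[0,1]$ be any momentum distribution of density $\rho$, and let $P_n$ be the corresponding hole probability. Then $P_n(B_R)$ obeys the bound (4). For $d\ge2$ and $z\ge2$ one also has $\log P_n(B_R)\ge\log P(B_R,0)-Cz^{d-1}\log z$.*

*Proof.* We use the functional $F_d$ and its properties (a) and (b) from Section I below. Cut momentum space into cubes of side $1/i$. In each cube keep a box whose volume is the integral of $n$ over the cube. The union $\Gamma_i$ has volume $|B_{k_F}|$, and $\widehat{1_{\Gamma_i}}\to\hat n$ pointwise. Hence

$$-\log P_n(B_R)=F_d(B_R,n)\le\liminf_iF_d(B_R,\Gamma_i).$$

Apply Theorem 2 with Fermi momentum $R$ and hole $\Gamma_i$. The value of $z$ is unchanged. ∎

### Low $T$: holes smaller than the thermal length

**Corollary 2.** *Let $z\to\infty$ and $u\to0$. Then both $\log P(B_R,T)$ and $\inf_{|\Omega|=|B_R|}\log P(\Omega,T)$ equal $-(\kappa_d+o(1))z^{d+1}$.*

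*Proof.* The Fermi factor is a mixture of Fermi spheres, $\sigma=\int_0^\infty1_{B_q}|\sigma'(q)|\,dq$, of total weight at most 1. Convexity of $F_d$ and (4) give

$$-\log P(\Omega,T)\le\rho|\Omega|+\kappa_dR^{d+1}\int_0^\infty q^{d+1}|\sigma'(q)|\,dq.$$

Since $2T/k_F^2=u/z\to0$, the right side is $(\kappa_d+o(1))z^{d+1}$.

For the opposite bound fix $0<\delta<1$ and put $q=(1-\delta)k_F$. Eventually $\sigma\ge(1-\varepsilon)1_{B_q}$ with $\varepsilon=e^{-\delta z/u}$. Let $\lambda_j$ be the eigenvalues on $B_R$ of the ground state kernel with Fermi momentum $q$. Enlarging both balls to slabs bounds them by the top eigenvalue $\lambda_*$ of the sine kernel, for which $1-\lambda_*\sim4\sqrt{\pi z}\,e^{-2z}$ [20]. So eventually $\varepsilon\le1-\lambda_j$, and $1-(1-\varepsilon)\lambda_j\le(1-\lambda_j)e^{\lambda_j}$. Therefore

$$-\log P(B_R,T)\ge F_d(B_q,B_R)-\rho|B_R|.$$

Use Theorem 2, or (S6) if $d=1$, and let $\delta\to0$. ∎

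## Supplementary Material

### I. From Fredholm determinants to Toeplitz determinants

Let $n,\chi:\mathbb R^d\to[0,1]$ be integrable Borel functions. With $K$ as in (1), put $A=\sqrt\chi\,K\sqrt\chi$ and

$$F_d(n,\chi)=-\log{\rm Det}(1-A)=\sum_{j\ge1}\frac{{\rm Tr}A^j}{j}\in[0,\infty].$$

A set in either argument stands for its indicator. Then $\langle e^{-s{\cal N}_\Omega}\rangle=e^{-F_d(n,\gamma1_\Omega)}$ with $\gamma=1-e^{-s}$. Writing $\hat\chi(k)=\int\chi(x)e^{-ik\cdot x}dx$ and $k_{j+1}=k_1$, we have

$${\rm Tr}A^j=\int\prod_{i=1}^jn(k_i)\,\hat\chi(k_i-k_{i+1})\frac{d^dk_i}{(2\pi)^d}.\tag{S1}$$

We use three properties.

**(a)** $F_d(n,\chi)=F_d(\chi,n)$, as one sees by writing the traces in position space. The functional is nondecreasing and convex in $n$, because $A$ is linear in $n$ and $-\log{\rm Det}(1-A)$ is nondecreasing and convex in $A$. By symmetry the same holds in $\chi$. It is invariant under translations of either argument and under simultaneous rotations.

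**(b)** Suppose $n_i\to n$ in $L^1$ and $\hat\chi_i\to\hat\chi$ pointwise. Then each trace (S1) converges, so $F_d(n,\chi)\le\liminf F_d(n_i,\chi_i)$. If moreover all $\chi_i\le1-\delta$, then $F_d(n_i,\chi_i)\to F_d(n,\chi)$, since ${\rm Tr}A^j\le(1-\delta)^{j-1}{\rm Tr}A$.

**(c)** Suppose $n$ and $\chi$ have compact support, $n$ is Riemann integrable and $\chi\le1-\delta$. View $\chi$ as a function on a large torus of side $L$. For $m,m'\in\mathbb Z^d$ put $n_m=n(2\pi m/L)$ and

$$(A_L)_{mm'}=\sqrt{n_mn_{m'}}\;L^{-d}\,\hat\chi\big(2\pi(m-m')/L\big).$$

Then $0\le A_L\le1-\delta$, and ${\rm tr}A_L^j$ is a Riemann sum for (S1). Hence

$$-\log\det(1-A_L)\to F_d(n,\chi)\qquad(L\to\infty).\tag{S2}$$

The left side is at most $\delta^{-1}{\rm tr}A_L\le C_n\delta^{-1}\|\chi\|_1$.

Below, integrals over the torus $\mathbb T^d$ use normalized Haar measure. For a function $w$ on $\mathbb T^d$ and a finite set $S\subset\mathbb Z^d$, let ${\sf T}_S(w)=(\hat w(m-m'))_{m,m'\in S}$ and $D_S(w)=\det{\sf T}_S(w)$. This is the Gram determinant in $L^2(w)$ of the exponentials $e^{im\cdot y}$, $m\in S$.

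### II. The case $d=1$

#### A. Composition with an inner function

An inner function is a bounded analytic function in the unit disc whose boundary values have modulus 1 almost everywhere. If $J$ is inner and $J(0)=0$, then $\int_{\mathbb T}J^j=0$ for every integer $j\ne0$. Thus $J:\mathbb T\to\mathbb T$ preserves the measure, and its powers $J^j$, $j\in\mathbb Z$, are orthonormal.

**Lemma 1.** *Let $S$ be a finite interval of integers, and let $b=(b_m)_{m\in S}$ be a nonnegative sequence that is nonincreasing and then nondecreasing, viewed as a diagonal matrix. Let $w$ be bounded on $\mathbb T$ with $\inf w>0$, and let $J$ be inner with $J(0)=0$. Then*

$$\det\big(b+{\sf T}_S(w\circ J)\big)\ge\det\big(b+{\sf T}_S(w)\big).$$

*Proof.* Given a trigonometric polynomial $\varphi$, define $\psi$ by its Fourier coefficients $\hat\psi(j)=\int\varphi\,\overline{J^j}$. In particular $\hat\psi(0)=\hat\varphi(0)$. For $j\ge N\ge1$ the function $J^j$ contains only frequencies $\ge N$, and $J^{-j}$ only frequencies $\le-N$. Bessel's inequality gives

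$$\sum_{j\ge N}|\hat\psi(j)|^2\le\sum_{j\ge N}|\hat\varphi(j)|^2,\qquad\sum_{j\le-N}|\hat\psi(j)|^2\le\sum_{j\le-N}|\hat\varphi(j)|^2.\tag{S3}$$

Next, $\psi\circ J$ is the orthogonal projection of $\varphi$ on the square integrable functions of $J$. So $\varphi-\psi\circ J$ is orthogonal to $(w\psi)\circ J$, and

$$\int|\varphi|^2\,w\circ J=\int|\psi|^2w+\int|\varphi-\psi\circ J|^2\,w\circ J\ge\int|\psi|^2w.\tag{S4}$$

For $\lambda\ge0$ put $b^\lambda_m=\max(b_m,\lambda)$ and $M_\lambda(w)=b^\lambda+{\sf T}_S(w)$. The function $\log\det M_\lambda(w)$ is continuous in $\lambda$. Except at finitely many points its derivative is

$$\sum_{m:\,b_m<\lambda}\big(M_\lambda(w)^{-1}\big)_{mm}.$$

For a positive definite matrix $M$, one has $1/(M^{-1})_{mm}=\min\{v^*Mv:v_m=1\}$. After a shift of frequencies by $m$ this reads

$$\frac1{(M_\lambda(w)^{-1})_{mm}}=\min_\varphi\Big\{\int|\varphi|^2w+\sum_jb^\lambda_{m+j}|\hat\varphi(j)|^2\Big\},\tag{S5}$$

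where $\hat\varphi(0)=1$ and $\hat\varphi$ is supported in $S-m$.

If $b_m<\lambda$, then $b^\lambda$ attains its minimum at $m$. So $b^\lambda_{m+j}$ is nondecreasing as $j$ moves away from 0 in either direction. By (S3), $\psi$ is admissible in (S5) whenever $\varphi$ is. By (S3) and summation by parts, the sum in (S5) does not increase when $\varphi$ is replaced by $\psi$. Together with (S4), this shows that the minimum for $w$ is at most the minimum for $w\circ J$.

It follows that $\log\det M_\lambda(w\circ J)-\log\det M_\lambda(w)$ is nonincreasing in $\lambda$. It tends to 0 as $\lambda\to\infty$, so it is nonnegative at $\lambda=0$. ∎

#### B. Proof of Theorem 1

Let $E\subset\mathbb T$ have measure $a\in(0,1)$. The function

$$H(\zeta)=\int_E\frac{e^{iy}+\zeta}{e^{iy}-\zeta}\,\frac{dy}{2\pi}$$

maps the disc into the strip $0<{\rm Re}\,H<1$, with $H(0)=a$. Almost everywhere on $\mathbb T$ it has a finite radial limit whose real part is $1_E$. Compose it with a conformal map of the strip onto the disc that sends $a$ to 0. This map sends the two boundary lines of the strip to two disjoint open arcs. We obtain an inner function $J$ with $J(0)=0$ and an arc $E^*$ such that $1_E=1_{E^*}\circ J$ almost everywhere. Since $J$ preserves the measure, $E^*$ has measure $a$.

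Assume first that $n$ has compact support, $\Omega$ is bounded with positive measure, and $\gamma<1$. A unimodal function is Riemann integrable, so (c) applies. Let $E$ be the image of $\Omega$ on the torus, $S=\{m:n_m>0\}$ and $b_m=1/n_m-1$. Then

$$\det(1-A_L)=\Big(\prod_{m\in S}n_m\Big)\det\big(b+{\sf T}_S(1-\gamma1_E)\big).$$

By Lemma 1 this is at least its value for the arc $E^*$, which is a rotation of the image of $I$. Letting $L\to\infty$ gives $F_1(n,\gamma1_\Omega)\le F_1(n,\gamma1_I)$. For the general case, truncate $n$ and $\Omega$ to $[-i,i]$ and approach $\gamma$ from below. Then use (b) on the left side and monotonicity on the right. ∎

**Remark.** With $b=0$ the same proof shows that, for Haar unitary matrices of any size, arcs have the smallest gap probability among sets of given measure. For large matrices this corresponds to the classical fact that arcs minimize logarithmic capacity on the circle [13].

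#### C. The interval (sine kernel)

The function $f$ in (7) is analytic and nondecreasing on $[0,\infty)$, with $e^{-f(x)}=1-2x/\pi+O(x^4)$. We use two known results. The first is the large gap expansion [15],

$$f(x)=\tfrac12x^2+\tfrac14\log x+O(1)\qquad(x\to\infty).\tag{S6}$$

The second is the Painlevé V equation of Jimbo, Miwa, Môri and Sato [14]: the function $y(t)=-xf'(x)$ of $t=2x$ obeys $(ty'')^2+4(ty'-y)(ty'-y+y'^2)=0$. In terms of $x$ and $Y=(xf')'$, this is

$$Y'^2=4f''\,(Y^2-4x^2f'').\tag{S7}$$

**Lemma 2.** *There is a constant $C_0$ such that, for all $x\ge0$,*

$$f(x)\le\frac{x^2}2+\frac{2x}\pi,\qquad f(x)\le\frac{x^2}2+C_0\log(1+x).$$

*Proof.* The second bound follows from (S6) and $f(x)=O(x)$ near 0. For the first it suffices to show $f''\le1$.

Where $f''>0$, put $\omega=\sqrt{f''}$ and $X=x\omega$. Then $Y>0$ and $Y'=2\omega X'$, so (S7) becomes $X'^2=Y^2-4X^2$. At a critical point of $\omega$ we have $X'=\omega>0$, hence $Y>2X$. Differentiating the equation there gives

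$$x\omega''=X''=2\omega Y-4X>4X(\omega-1).$$

So $f''$ has no local maximum in $(0,\infty)$ with value $\ge1$. Since $f''(0)=4/\pi^2<1$, a value $f''(x_0)>1$ would force $f''\ge f''(x_0)$ on $[x_0,\infty)$. This contradicts (S6). ∎

Theorem 1 and Lemma 2 prove (4) for $d=1$.

### III. The case $d>1$: reduction to lines

#### A. Adding one layer of momenta

**Lemma 3.** *Let $w$ be a bounded Borel function on $\mathbb T^d$ with $\inf w>0$. Let $S'\subset\mathbb Z^{d-1}$ be finite and let $t:S'\to\mathbb Z$. Let $S$ be a finite subset of $\{(m_1,m'):m'\in S',\ m_1<t(m')\}$, and put $S^+=S\cup\{(t(m'),m'):m'\in S'\}$. Then*

$$\log D_{S^+}(w)\ge\log D_S(w)+\int_{\mathbb T}\log D_{S'}\big(w(y_1,\cdot)\big)\frac{dy_1}{2\pi}.$$

*Proof.* The argument is that of the matrix Szegő inequality [11]. From each new exponential subtract its $L^2(w)$ projection on the span of the old ones. The resulting functions $\varphi_a$, $a\in S'$, have Gram determinant $D_{S^+}/D_S$. They have the form

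$$\varphi_a(y)=\sum_{m'\in S'}U_{am'}(y_1)\,e^{im'\cdot y'},\qquad U_{am'}(y_1)=Q_{am'}(e^{-iy_1})\,e^{it(m')y_1},$$

where $Q$ is a matrix polynomial and $Q(0)$ is the identity. Their Gram matrix is $\int UGU^*\,dy_1/2\pi$, where $G(y_1)$ is the Gram matrix of the $e^{im'\cdot y'}$ for the weight $w(y_1,\cdot)$. By concavity of $\log\det$,

$$\log\frac{D_{S^+}}{D_S}\ge\int_{\mathbb T}\log\det G+2\int_{\mathbb T}\log|\det Q|.$$

By Jensen's formula the last integral is at least $\log|\det Q(0)|=0$. ∎

Fix a unit vector $\theta$. A *column* of a compact set $\Gamma$ is its intersection with a line parallel to $\theta$. The top of the column is its furthest point in the direction $\theta$. Write $\Gamma|\theta^\perp$ for the projection of $\Gamma$, and $\chi_{\theta,t}$ for the restriction of $\chi$ to the hyperplane $t\theta+\theta^\perp$.

**Lemma 4.** *Let $\Gamma'\subset\Gamma$ be finite unions of compact convex sets. Suppose $\Gamma'$ contains every point of $\Gamma$ that lies at least $\varepsilon$ below the top of its column. If $\sup\chi<1$, then*

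$$F_d(\Gamma,\chi)\le F_d(\Gamma',\chi)+\frac{\varepsilon}{2\pi}\int_{\mathbb R}F_{d-1}(\Gamma|\theta^\perp,\chi_{\theta,t})\,dt.\tag{S8}$$

*Proof.* By (a) and (b) we may assume that $\theta=e_1$ and that $\chi$ has compact support. Take $L=2\pi N/\varepsilon$ with $N$ a large integer, and $w=1-\chi$. Let $S_\Gamma$, $S_{\Gamma'}$ and $S'$ be the lattice points of $\Gamma$, $\Gamma'$ and $\Gamma|\theta^\perp$, in units of $2\pi/L$. Let $\tau(m')$ be the height of the top of the column over $m'$, in the same units.

Start from $S=\{m\in S_\Gamma:m_1\le\tau(m')-N\}$, which is contained in $S_{\Gamma'}$. Apply Lemma 3 $N$ times, adding in each column the integers of $(\tau-N,\tau]$ in increasing order. The final set contains $S_\Gamma$. Since $w\le1$, enlarging a set can only decrease its Gram determinant. Therefore

$$-\log D_{S_\Gamma}(w)\le-\log D_{S_{\Gamma'}}(w)-\frac NL\int_{\mathbb R}\log D_{S'}(1-\chi_{\theta,t})\,dt.$$

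Now $N/L=\varepsilon/2\pi$. Let $N\to\infty$ and use (S2). The bound stated after (S2) justifies dominated convergence in $t$. ∎

The same proof in $d=1$, with $F_0=-\log(1-\chi)$ and $\Gamma'$ a point, gives Szegő's bound

$$F_1([-r,r],\chi)\le\frac r\pi\int|\log(1-\chi)|.\tag{S9}$$

#### B. Growing the Fermi sphere

**Proposition 5.** *For $d\ge2$, $k>0$ and every integrable Borel function $\chi:\mathbb R^d\to[0,1]$,*

$$F_d(B_k,\chi)\le a_d\int_0^kdq\,(k-q)^{d-2}\int d\Lambda\;F_1([-q,q],\chi|_\Lambda).\tag{S10}$$

*Proof.* By (b) and monotonicity we may assume $\sup\chi<1$. Put

$$\Psi(q,\theta)=\int_{\mathbb R}F_{d-1}(B_q,\chi_{\theta,t})\,dt.$$

This function is nondecreasing in $q$, and it is bounded for bounded $q$. Let $\mathbb E$ be the average over a uniform unit vector $\theta$, and put $e_d=\mathbb E|\theta\cdot e_1|=2V_{d-1}/(dV_d)$.

Fix $\eta>0$. Let $Z_M$ be the Minkowski sum of $M$ centred segments of length $\varepsilon=2\eta/(e_dM)$, with independent uniform directions $\theta_1,\dots,\theta_M$. Its support function at $x$ is $\frac{\eta}{e_dM}\sum_j|\theta_j\cdot x|$. By the law of large numbers, $Z_M\to B_\eta$ almost surely in the Hausdorff distance.

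Add the segments to $B_q$ one at a time. Up to a translation, each addition is of the type covered by Lemma 4. For large $M$ all the intermediate sets lie in $B_{q+2\eta}$. Hence

$$F_d(B_q+Z_M,\chi)\le F_d(B_q,\chi)+\frac{\eta}{\pi e_d}\,\frac1M\sum_{j=1}^M\Psi(q+2\eta,\theta_j).$$

Letting $M\to\infty$, with (b) on the left side, we get

$$F_d(B_{q+\eta},\chi)-F_d(B_q,\chi)\le\frac{\eta}{\pi e_d}\,\mathbb E\,\Psi(q+2\eta,\theta).$$

Sum over $q=0,\eta,\dots,k-\eta$ and let $\eta\to0$. This gives

$$F_d(B_k,\chi)\le\frac{dV_d}{2\pi V_{d-1}}\int_0^kdq\;\mathbb E\int_{\mathbb R}F_{d-1}(B_q,\chi_{\theta,t})\,dt.$$

Apply this inequality again inside each hyperplane, and continue until the slices are lines. The constants multiply to $d!\,V_d/(2(2\pi)^{d-1})$. The $d-1$ nested integrals over $q$ give the kernel $(k-q)^{d-2}/(d-2)!$. The successive normals form a uniformly distributed orthonormal frame, so the lines carry the measure $d\Lambda$. This is (S10). ∎

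Take $\chi=1_\Omega$, after changing $\Omega$ by a null set to make it Borel. Theorem 1 on each line then gives (7).

### IV. The ball (Bessel kernel)

We need a lower bound on $-\log P(B_R,0)$ with a controlled error. As in [1,3], decomposition into spherical harmonics gives

$$P(B_R,0)=\prod_{\ell\ge0}P_\nu(z^2)^{g_d(\ell)},\qquad\nu=\ell+\frac d2-1.$$

Here $g_d(\ell)$ is the number of harmonics of degree $\ell$, and $P_\nu(s)$ is the Fredholm determinant of the Bessel kernel on $(0,s)$.

Tracy and Widom [16] showed that $y(s)=-s\,\partial_s\log P_\nu(s)\ge0$ satisfies

$$(sy'')^2+y'(y-sy')(4y'-1)-\nu^2y'^2=0.\tag{S11}$$

It is also known that $P_0(s)=e^{-s/4}$ [16], and that for fixed $\nu$ [17]

$$-\log P_\nu(s)=\frac s4-\nu\sqrt s+\frac{\nu^2}4\log s+O(1)\qquad(s\to\infty).\tag{S12}$$

**Lemma 6.** *For $d\ge2$ and $z\ge1$, one has $-\log P(B_R,0)\ge\kappa_dz^{d+1}-Cz^{d-1}$.*

*Proof.* We claim that $y\ge y_0:=(\sqrt s-\nu)^2/4$ for $s\ge\nu^2$. For $\nu=0$ this is an equality, so let $\nu>0$. On $s>\nu^2$ we have $0<y_0'<1/4$ and

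$$y_0'(y_0-sy_0')(4y_0'-1)=\nu^2y_0'^2.$$

At a critical point of $h=y-y_0$, equation (S11) therefore reduces to $(sy'')^2=y_0'(1-4y_0')\,h$, so that $h\ge0$ there. Also $h(\nu^2)\ge0$. A value $h(s_1)<0$ would thus force $h\le h(s_1)$ on $[s_1,\infty)$. Integrating $y/s$ would then lower the coefficient of $\log s$ in (S12), a contradiction. This proves the claim.

Integrating in $s=x^2$ and summing over $\ell$ gives

$$-\log P(B_R,0)\ge\int_1^z\frac{\Sigma(x)}{2x}\,dx,\qquad\Sigma(x)=\sum_{\ell\ge0}g_d(\ell)(x-\nu)_+^2.$$

For $d=2$, $\Sigma(x)=\sum_{m\in\mathbb Z}(x-|m|)_+^2$. For $d\ge3$, $g_d(\ell)=2\nu^{d-2}/(d-2)!+O(\nu^{d-4})$, and the correction is absent for $d=3,4$. The correction contributes $O(x^{d-1})$ to $\Sigma$, and so do the finitely many missing grid points $0\le\nu<d/2-1$.

The sum of a continuous compactly supported function over a unit grid differs from its integral by at most a constant times the total variation of its derivative. Here that variation is $O(x^{d-1})$. Hence

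$$\Sigma(x)=\frac{2}{(d-2)!}\int_0^x\nu^{d-2}(x-\nu)^2d\nu+O(x^{d-1})=\frac{4x^{d+1}}{(d+1)!}+O(x^{d-1}).$$

The lemma follows by integration. ∎

### V. Proof of Theorem 2 for $d\ge2$

By Fubini's theorem and polar coordinates, $\int|\Omega\cap\Lambda|\,d\Lambda=|\Omega|$ and

$${\cal E}(\Omega):=\int|\Omega\cap\Lambda|^2\,d\Lambda=\frac2{dV_d}\iint_{\Omega\times\Omega}\frac{dx\,dy}{|x-y|^{d-1}}.$$

Riesz's rearrangement inequality [18] gives ${\cal E}(\Omega)\le{\cal E}(B_R)$. Frank and Lieb [19], building on work of Christ, proved a quantitative form for all kernels $|x-y|^{-\lambda}$ with $0<\lambda<d$. For $\lambda=d-1$ it states

$${\cal E}(\Omega)\le\big(1-c_1\alpha(\Omega)^2\big)\,{\cal E}(B_R),\qquad c_1=c_1(d)>0.\tag{S13}$$

We also need the elementary formulas

$${\cal E}(B_R)=\frac{8V_{d-1}R^{d+1}}{d+1},\qquad V_dV_{d-1}=\frac{2(2\pi)^{d-1}}{d!},$$

$$\int_0^k(k-q)^{d-2}q\,dq=\frac{k^d}{d(d-1)},\qquad\int_0^k(k-q)^{d-2}q^2\,dq=\frac{2k^{d+1}}{(d+1)d(d-1)}.$$

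Inserting the first bound of Lemma 2 into (7) now gives

$$-\log P(\Omega,0)\le\rho|\Omega|+\kappa_dz^{d+1}\,\frac{{\cal E}(\Omega)}{{\cal E}(B_R)},$$

which proves (4).

For (5), rescale so that $k_F=1$ and $R=z$, and use the second bound of Lemma 2:

$$-\log P(\Omega,0)\le\kappa_dz^{d+1}\frac{{\cal E}(\Omega)}{{\cal E}(B_R)}+C\int\log\big(1+|\Omega\cap\Lambda|\big)\,d\Lambda.$$

For any ball $B$ of radius $z$,

$$\log\big(1+|\Omega\cap\Lambda|\big)\le\log\big(1+|B\cap\Lambda|\big)+|(\Omega\setminus B)\cap\Lambda|.$$

Optimizing over $B$, the integral over lines is at most $V_{d-1}z^{d-1}\log(1+2z)+V_d\,\alpha z^d$, where $\alpha=\alpha(\Omega)$. By (S13),

$$-\log P(\Omega,0)\le\kappa_dz^{d+1}-c_1\kappa_d\alpha^2z^{d+1}+C\alpha z^d+Cz^{d-1}\log z.$$

The term $C\alpha z^d$ is at most $\frac12c_1\kappa_d\alpha^2z^{d+1}+C'z^{d-1}$. Comparing with Lemma 6 proves (5). The case $\Omega=B_R$, again with Lemma 6, gives the last statement of the theorem. ∎

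### VI. Low temperature in $d=2$: proof of Theorem 3

#### A. An exact inequality

Let $\sigma_p$ be the one-dimensional Fermi factor at chemical potential $\tilde\mu-p^2/2$. It is the restriction of $\sigma$ to a line at distance $|p|$ from the origin. Put

$$W(r)=\int_{\mathbb R}F_1(\sigma_p,[-r,r])\,dp.$$

This function is nondecreasing, and it is finite by (S9). We show that for every $T>0$ and every $\Omega\in{\cal D}_R$,

$$-\log P(\Omega,T)\le\frac12\int_0^RW(r)\,dr.\tag{S14}$$

Replace each region by its closed convex hull. Whenever two hulls meet, replace them by the hull of their union. By Cauchy's formula (the perimeter is $\pi$ times the mean width), these operations do not increase the total perimeter. They enlarge $\Omega$, so they can only lower $P$. We may thus assume that $\Omega$ is a union of $N$ disjoint compact convex sets, with total perimeter $2\pi r\le2\pi R$.

By Cauchy's formula again, there is a direction $\theta$ for which $\Omega|\theta^\perp$ has length at most $2r$. Among finitely many disjoint compact convex sets in the plane, one can always be translated to infinity in a given direction without meeting the others [21]. Let $\Omega_1$ be such a set for the direction $\theta$. Replace it by $\Omega_1'=\Omega_1\cap(\Omega_1-\varepsilon\theta)$.

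Since $-\log P(\Omega,T)=F_2(\Omega,\sigma)$, Lemma 4 applies with $\Gamma=\Omega$ and $\chi=\sigma$. Together with Theorem 1, it shows that this step lowers $F_2$ by at most $\varepsilon W(r)/2\pi$.

If $\Omega_1'$ is not empty, then $\Omega_1'+[0,\varepsilon]\theta\subset\Omega_1$, so $r$ drops by at least $\varepsilon/\pi$. Otherwise one of the $N$ sets disappears. Repeating until nothing is left, we get

$$F_2(\Omega,\sigma)\le\frac\varepsilon{2\pi}\Big[NW(R)+\sum_{0\le j\le\pi R/\varepsilon}W(R-j\varepsilon/\pi)\Big].$$

Letting $\varepsilon\to0$ proves (S14).

#### B. The scaling limit

We use Xu's result [4, Theorems 1 and 2], in the notation of [1]. In $d=1$, for fixed $u>0$ with $u\ne2/\pi$ and $z\to\infty$,

$$-z^{-2}\log P\to\Phi_1(u)=\int_0^1(1-v)\Big(1-\frac{\pi^2u^2v^2}4\Big)_+dv.$$

The integral equals $\frac12-\frac{\pi^2u^2}{48}$ for $u<2/\pi$, and $\frac4{3\pi u}-\frac1{\pi^2u^2}$ for $u>2/\pi$.

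Set $k_F=1$, $\beta=2z/u$ and $r=zx$. Then $\tilde\mu\to1/2$. Using monotonicity in the chemical potential, Xu's result gives, for almost every $x\in(0,1)$ and $p\in(-1,1)$,

$$z^{-2}F_1(\sigma_p,[-zx,zx])\to\int_0^x(x-v)\Big(1-p^2-\frac{\pi^2u^2v^2}4\Big)_+dv.$$

For $|p|>1$ the left side tends to 0 by (S9). For large $z$, (S9) also bounds it by $(\pi u)^{-1}\int\log(1+e^{2-k^2-p^2})\,dk$, which is integrable in $p$.

We may therefore pass to the limit in (S14). The integral over $p$ gives $\frac43(1-\pi^2u^2v^2/4)_+^{3/2}$, and the integral over $x$ gives $\frac12(1-v)^2$. This is (6). ∎
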